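\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sCbbc}{\mathcal{C}_{\text{BBC}}}

\begin{document}

\title{Privacy in Bidirectional Relay Networks:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decode-and-forward bidirectional relaying, the relay can add to its broadcast a message that is meant for one node and is to be hidden from the other. Wyrembelski and Boche determined the capacity-equivocation region of this \textit{bidirectional broadcast channel with confidential messages} for memoryless channels with finite alphabets and the average error criterion. We give a short, self-contained proof of their theorem, including the converse and the cardinality bounds, with the convention that the equivocation rate does not exceed the confidential rate. The code consists of two independent point-to-point codebooks. One application of Jensen's inequality gives both reliability and secrecy, and one encoder covers the whole region. The proof also yields strong secrecy on the secrecy capacity region and a slightly smaller auxiliary alphabet.
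\end{abstract}

% =====================================================================
\section{Introduction}

A half-duplex relay cannot listen and transmit at once. Part of the resulting loss is recovered when two nodes exchange messages through it in both directions \cite{RW07}. Under decode-and-forward, the relay first decodes both messages and then broadcasts to two receivers, each of which already knows one of them. The capacity region of this \textit{bidirectional broadcast channel (BBC)} was found in \cite{OSBB08,KMT08}.

A broadcast also reaches receivers for which it is not meant. The information theoretic study of this problem began with Wyner's \textit{wiretap channel} \cite{Wyner75} and with the \textit{broadcast channel with confidential messages} of Csisz\'ar and K\"orner \cite{CK78}. Wyrembelski and Boche \cite{WB11,WB12} let the relay of a BBC send a confidential message to one of the nodes, and they characterized the capacity-equivocation region. Strong secrecy for this model was established with Wiese in \cite{WWB13}.

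The proof in \cite{WB11} follows \cite{CK78}. It imports a layered codebook with typicality decoders, builds different encoders for large and small confidential rates, and estimates four entropy terms for the equivocation. Prefixing and convexity then fill out the region. The converse is only indicated. Later proofs for the channel of \cite{CK78} obtain secrecy more directly, from channel resolvability \cite{BL13,HK14,WO12}. The closest to ours is that of Watanabe and Oohama \cite{WO12}, which also accounts for the randomness spent by the encoder. It uses conditionally generated codebooks, threshold decoding for reliability, a separate resolvability lemma for secrecy, and a final transfer of rates.

In this work we prove the theorem of \cite{WB11} from a single fact about a point-to-point codebook arranged as an array. If the rows are short, the row and the channel output determine the column. If the rows are long, the output hides the row. Both halves come from the same estimate. The first handles the side information of the nodes, and the second handles secrecy. The two layers of our code are independent, so no conditional version of this fact is needed. The confidential message is an initial segment of one bit string, so no separate encoders, rate transfer, or time sharing are needed. Beyond basic properties of entropy and the inequalities of Jensen and Fano, we use only compactness and the fact that a linear program on a polytope is solved at a vertex.

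The tools are known, and our contribution is the reduction of the theorem to them. Independent layers are Cover's original form of superposition \cite{Cover72,WSBK13}, obtained by functional representation \cite[App.~B]{EK11}. The two halves of the array lemma are Shannon's random coding theorem \cite{Shannon48} and Wyner's soft covering theorem \cite{Wyner75b} in the form of \cite{Hayashi06,HK13}. The Jensen step is that of Hou and Kramer \cite{HK13}, and a similar step is applied to decoding in \cite{YAG13}. Reading equivocation as the size of a secret part of the message is familiar from \cite[Thm.~17.13]{CK11} and \cite{EU10,WO12}. The converse uses the auxiliary variables and the sum identity of \cite{CK78}, the latter in telescoping form \cite{Kramer11}. The cardinality argument is a variant of the one in \cite{CK78}. Everything we use from these works is proved below.\footnote{\textit{Notation:} All random variables have finite range, logarithms are binary, and $r^+:=\max\{r,0\}$. We write $P^n$ for a product distribution or memoryless channel, $Y_i^t:=(Y_{i,1},\dots,Y_{i,t})$, and $Y_{i,t}^n:=(Y_{i,t},\dots,Y_{i,n})$.}

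% =====================================================================
\section{Bidirectional Broadcast Channel with Confidential Messages}

The relay reaches nodes 1 and 2 through a memoryless channel $W(y_1,y_2|x)$ with finite alphabets $\sX,\sY_1,\sY_2$. It holds three independent messages $M_c,M_1,M_2$, uniform on $\sM_c,\sM_1,\sM_2$. Node $i$ knows $M_i$. Node 1 wants $(M_c,M_2)$, and node 2 wants $M_1$.

\begin{definition}
A \textit{code} of length $n$ consists of a stochastic encoder from $\sM_c\times\sM_1\times\sM_2$ to $\sX^n$ and, for $i=1,2$, a decoder that estimates the messages wanted by node $i$ from $(Y_i^n,M_i)$. Its average error probability at node $i$ is denoted by $\mu_i$.
\end{definition}

\begin{definition}
\label{def:ach}
A tuple $(R_c,R_e,R_1,R_2)\in\R_+^4$ is \textit{achievable} if for every $\delta>0$ there are codes with $\mu_1,\mu_2\to0$ as $n\to\infty$ such that, for all large $n$,
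\begin{gather*}
\tfrac1n\log|\sM_2|\ge R_1-\delta,\qquad \tfrac1n\log|\sM_1|\ge R_2-\delta,\\
\big|\tfrac1n\log|\sM_c|-R_c\big|\le\delta,\quad \tfrac1nH(M_c|Y_2^n,M_2)\ge R_e-\delta .
\end{gather*}
The achievable tuples form the \textit{capacity-equivocation region} $\sCbbc$.
\end{definition}

Call $(U,V)$ \textit{admissible} if it comes with a joint distribution of the form $P_U(u)P_{V|U}(v|u)P_{X|V}(x|v)W(y_1,y_2|x)$. For such a pair put
\begin{equation*}
a_i:=I(U;Y_i),\qquad b_i:=I(V;Y_i|U),\qquad i=1,2.
\end{equation*}
By the Markov property, $b_i=H(Y_i|U)-H(Y_i|V)$. Let $\sR$ be the set of tuples in $\R_+^4$ that satisfy, for some admissible pair,
\begin{subequations}
\label{eq:region}
\begin{align}
R_e&\le R_c,\label{eq:ra}\\
R_e&\le b_1-b_2,\label{eq:rb}\\
R_c+R_i&\le b_1+a_i,\quad i=1,2,\label{eq:rc}\\
R_i&\le a_i,\quad i=1,2.\label{eq:rd}
\end{align}
\end{subequations}

\begin{theorem}[cf.\ {\cite[Thm.~2]{WB11}}]
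\label{thm:main}
We have $\sCbbc=\sR$. This set is closed and convex, and it suffices to use pairs with
\begin{equation}
|\sU|\le|\sX|+3,\qquad |\sV|\le|\sX|^2+3|\sX|+1.
\label{eq:card}
\end{equation}
\end{theorem}

The bound on $|\sV|$ in \cite{WB11} is $|\sX|^2+4|\sX|+3$, which \eqref{eq:card} implies.

\begin{remark}
The definition in \cite{WB11} bounds $\frac1n\log|\sM_c|$ only from below. Taken literally, it lets $R_c$ be lowered without changing the code, so \eqref{eq:ra} must be read there as a convention. Our codes meet the two-sided requirement, and our converse uses the upper bound only for \eqref{eq:ra}. Theorem~\ref{thm:main} therefore also holds for the definition of \cite{WB11} with that convention.
\end{remark}

The \textit{secrecy capacity region} consists of the triples $(R_c,R_1,R_2)$ with $(R_c,R_c,R_1,R_2)\in\sCbbc$.

\begin{corollary}
\label{cor}
The secrecy capacity region is the set of triples in $\R_+^3$ with $R_c\le b_1-b_2$ and $R_i\le a_i$, $i=1,2$, for some admissible pair. For each such triple and each $\delta>0$, the codes can be chosen so that $I(M_c;Y_2^n,M_2)\to0$ exponentially fast.
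\end{corollary}

The region is due to \cite{WB11}, and its achievability under strong secrecy to \cite{WWB13}.

% =====================================================================
\section{Coding Strategy and Its Optimality}

\subsection{Codebook Design}

Let $(A,B)$ be a pair of random variables. For each $n$, let $G$ and $J$ be independent uniform indices, called \textit{row} and \textit{column}. Suppose that $J$ takes $N$ values, where $\frac1n\log N\to R$. Independently of $(G,J)$, fill an array $C=(C_{gj})$ with independent words drawn from $P_A^n$. Send $A^n:=C_{GJ}$ through the channel $P_{B|A}^n$ and call the output $B^n$.

\begin{lemma}
\label{lem:array}
\textit{i)} If $R<I(A;B)$, then $H(J|G,C,B^n)\to0$.

\textit{ii)} If $R>I(A;B)$, then $I(G,C;B^n)\to0$.

In both cases the convergence is exponentially fast.
\end{lemma}

\begin{IEEEproof}
The pair $(A^n,B^n)$ has distribution $P_{AB}^n$. Put $\lambda(a,b):=P_{B|A}(b|a)/P_B(b)$, extend $\lambda$ multiplicatively to words, and let
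\begin{equation*}
\Lambda:=\lambda(A^n,B^n),\qquad \Sigma:=\sum_j\lambda(C_{Gj},B^n).
\end{equation*}
Given $(G,C)$, the output has likelihood ratio $\Sigma/N$ with respect to $P_B^n$. By Bayes' rule, the true column has posterior probability $\Lambda/\Sigma$. Hence
\begin{equation*}
H(J|G,C,B^n)=\E\log\frac{\Sigma}{\Lambda},\quad I(G,C;B^n)=\E\log\frac{\Sigma}{N}.
\end{equation*}
Given $(G,J,A^n,B^n)$, the other $N-1$ words of the row still have distribution $P_A^n$, so each contributes mean one to $\Sigma$. Thus $\E[\Sigma\,|\,A^n,B^n]\le\Lambda+N$. By Jensen's inequality, the two quantities are at most
\begin{equation*}
\E\log(1+N/\Lambda)\quad\text{and}\quad\E\log(1+\Lambda/N),
\end{equation*}
respectively. For $0<s\le1$ we have $s\log(1+x)\le\log(1+x^s)\le2x^s$. So they are at most
\begin{equation*}
\tfrac2s N^{s}\big(\E\,\lambda(A,B)^{-s}\big)^n\quad\text{and}\quad\tfrac2s N^{-s}\big(\E\,\lambda(A,B)^{s}\big)^n .
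\end{equation*}
Since $\log\E\,\lambda(A,B)^{\pm s}=\pm sI(A;B)+O(s^2)$, a small fixed $s$ gives exponential decay in each case.
\end{IEEEproof}

To use this lemma on both layers, we make the layers independent. Given an admissible pair, let $F:\sU\to\sV$ be a random map, independent of $U$, whose values $F(u)$ are independent with distributions $P_{V|U}(\cdot|u)$. Set $V=F(U)$ and generate $X$ from $V$. This reproduces the joint distribution of $(U,V,X,Y_1,Y_2)$, and
\begin{equation}
I(F;U,Y_i)=H(Y_i|U)-H(Y_i|U,F)=b_i .
\label{eq:F}
\end{equation}
We now have a channel with two independent inputs, $U$ and $F$, and we give each its own codebook.

\subsection{Achievable Rate-Equivocation Region}

\begin{lemma}
\label{lem:ach}
We have $\sR\subseteq\sCbbc$.
\end{lemma}

\begin{IEEEproof}
Fix $\delta>0$, a tuple in $\sR$, and a pair for which \eqref{eq:region} holds. Put $R_0:=\min_i(a_i-R_i)\ge0$. Then
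\begin{equation}
R_0+R_i\le a_i,\qquad R_c\le b_1+R_0 .
\label{eq:R0}
\end{equation}

\textit{Messages.} Write $\ell(r):=\lceil n(r-\delta)^+\rceil$. Let $M_0,M_1,M_2,S$ be independent uniform bit strings of lengths $\ell(R_0)$, $\ell(R_2)$, $\ell(R_1)$, $\ell(b_1)$, and put $K:=(M_0,M_1,M_2)$.

The confidential message $M_c$ is the first $\ell(R_c-\delta)$ bits of the concatenation $(S,M_0)$, which is long enough by \eqref{eq:R0}. The relay draws the remaining bits at random. Split $S=(L,L')$, where $L$ is its first $\ell(R_e-\delta)$ bits. This is possible by \eqref{eq:rb}, and $L$ is part of $M_c$ by \eqref{eq:ra}. We will keep $L$ secret.

\textit{Encoder.} Draw a codebook $C_U$ with one word from $P_U^n$ for each value of $K$, and a codebook $C_F$ with one word from $P_F^n$ for each value of $S$, all independently. Put $C:=(C_U,C_F)$. The relay looks up the words $U^n$ and $F^n$ indexed by $K$ and $S$. It draws the letters $X_t$ independently from $P_{X|V}(\cdot|F_t(U_t))$.

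\textit{Analysis.} The word $F^n$ is i.i.d.\ and independent of $(K,C_U)$. So $Y_i^n$ is the output of $P_{Y_i|U}^n$ for the codebook $C_U$. Likewise, $U^n$ is i.i.d.\ and independent of $(S,C_F)$. So $(U^n,Y_i^n)$ is the output of $P_{UY_i|F}^n$ for the codebook $C_F$. With \eqref{eq:F}, we obtain four instances of Lemma~\ref{lem:array}:
\begin{center}
\begin{tabular}{cccccc}
\hline
 & array & row & column & $B^n$ & $I(A;B)$\\
\hline
1 & $C_U$ & $M_1$ & $(M_0,M_2)$ & $Y_1^n$ & $a_1$\\
2 & $C_U$ & $M_2$ & $(M_0,M_1)$ & $Y_2^n$ & $a_2$\\
3 & $C_F$ & constant & $S$ & $(U^n,Y_1^n)$ & $b_1$\\
4 & $C_F$ & $L$ & $L'$ & $(U^n,Y_2^n)$ & $b_2$\\
\hline
\end{tabular}
\end{center}
In lines 1--3, by \eqref{eq:R0} and the choice of $\ell$, the column is either the empty string or has rate strictly below $I(A;B)$. Since $U^n$ is a function of $(K,C_U)$,
\begin{align*}
e_1&:=H(K,S|M_1,Y_1^n,C)\\
&\;\le H(M_0,M_2|M_1,C_U,Y_1^n)+H(S|C_F,U^n,Y_1^n),\\
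e_2&:=H(M_1|M_2,Y_2^n,C)\le H(M_0,M_1|M_2,C_U,Y_2^n).
\end{align*}
Both tend to zero by Lemma~\ref{lem:array}\,\textit{i)}.

For secrecy, put $e_3:=I(L;Y_2^n|K,C)$. Given $(L,C_F)$, the output depends on $(K,C_U)$ only through $U^n$. Hence
\begin{align*}
e_3&=H(Y_2^n|K,C)-H(Y_2^n|K,C,L)\\
&\le H(Y_2^n|U^n)-H(Y_2^n|U^n,L,C_F)\\
&\le I(L,C_F;U^n,Y_2^n).
\end{align*}
If $L$ is empty, then $e_3=0$. Otherwise $L'$ has rate $(b_1-\delta)-(R_e-2\delta)\ge b_2+\delta$, and $e_3\to0$ by line 4 and Lemma~\ref{lem:array}\,\textit{ii)}.

\textit{Choice of a code.} The sum $e:=e_1+e_2+e_3$ is an average over $C$ of three nonnegative terms. Fix codebooks for which these terms sum to at most $e$. Let node 1 guess the most probable $(K,S)$, which determines $(M_c,M_2)$, and let node 2 guess the most probable $M_1$. Every distribution $p$ satisfies $1-\max p\le-\log\max p\le H(p)$. Applying this to the posteriors gives $\mu_1,\mu_2\le e\to0$. Finally, as $L$ is independent of $K$,
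\begin{equation*}
H(M_c|Y_2^n,M_2)\ge H(L|Y_2^n,K)\ge n(R_e-2\delta)-e .
\end{equation*}
So Definition~\ref{def:ach} holds with $3\delta$ in place of $\delta$.
\end{IEEEproof}

If $R_e=R_c$, then $L=M_c$, and the same code has $I(M_c;Y_2^n,M_2)\le e$, which decays exponentially. In this case \eqref{eq:rc} follows from \eqref{eq:rb} and \eqref{eq:rd}. Corollary~\ref{cor} will therefore follow from Theorem~\ref{thm:main}.

\subsection{Cardinalities and Convexity}

\begin{lemma}
\label{lem:card}
Every admissible pair can be replaced by one that satisfies \eqref{eq:card}, has the same $a_1,a_2,b_1$, and has no larger $b_2$.
\end{lemma}

\begin{IEEEproof}
Replace $V$ by $(U,V)$, so that $U$ is a function of $V$. It suffices to preserve $P_X$, $H(Y_1|U)$, $H(Y_2|U)$, and $H(Y_1|V)$ without decreasing $H(Y_2|V)$. On a nonempty bounded set $\{p\ge0\}$ cut out by $d$ linear equations, a linear function is maximized at a vertex, and a vertex has at most $d$ nonzero coordinates. We use this twice.

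First vary $P_U$ with $P_{VX|U}$ fixed. All five quantities above are linear in $P_U$. Holding the first four fixed takes $|\sX|+3$ equations, and those for $P_X$ force total mass one. Maximizing $H(Y_2|V)$ leaves at most $|\sX|+3$ values of $U$.

Next vary $P_V$ with $P_{UX|V}$ fixed. Hold $P_{UX}$ and $H(Y_1|V)$ fixed, which preserves the same four quantities, and again maximize $H(Y_2|V)$. This leaves at most $|\sX|(|\sX|+3)+1$ values of $V$. In both steps $U$ remains a function of $V$ and $P_{X|V}$ is unchanged, so the pair stays admissible.
\end{IEEEproof}

\begin{lemma}
\label{lem:closed}
Suppose that for every $\eta>0$ a given tuple in $\R_+^4$ satisfies \eqref{eq:region}, with $\eta$ added to the right-hand sides, for some admissible pair. Then it lies in $\sR$. In particular, $\sR$ is closed. It is also convex.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem:card} we may use fixed alphabets. The triples $(P_U,P_{V|U},P_{X|V})$ then form a compact set on which $a_i$ and $b_i$ are continuous. Let $\eta\to0$ along a convergent subsequence.

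For convexity, let a random index $Q$ select one of two admissible pairs, and include $Q$ in both $U$ and $V$. The new $b_i$ is the weighted average of the old ones, and the new $a_i$ is at least the weighted average.
\end{IEEEproof}

\subsection{Weak Converse}

\begin{lemma}
\label{lem:conv}
We have $\sCbbc\subseteq\sR$.
\end{lemma}

\begin{IEEEproof}
Take codes as in Definition~\ref{def:ach}. Now write $K:=(M_1,M_2)$ and $M:=(K,M_c)$, and put
\begin{equation*}
\alpha_i:=\tfrac1nI(K;Y_i^n),\qquad\beta_i:=\tfrac1nI(M_c;Y_i^n|K).
\end{equation*}
Fano's inequality gives $(1-\mu_1)\log(|\sM_c||\sM_2|)\le1+n\log|\sY_1|$, and similarly for $\sM_1$. So all messages have entropy $O(n)$, and by Fano's inequality again, $H(M_c,M_2|Y_1^n,M_1)$ and $H(M_1|Y_2^n,M_2)$ are $o(n)$. As the messages are independent,
\begin{align*}
H(M_2)&\le n\alpha_1+o(n),\\
H(M_1)&\le n\alpha_2+o(n),\\
H(M_c)&\le n\beta_1+o(n),\\
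H(M_c|Y_2^n,M_2)&\le H(M_c|Y_2^n,K)+o(n)\\
&=H(M_c)-n\beta_2+o(n).
\end{align*}
Hence, for large $n$,
\begin{equation}
R_i\le\alpha_i+2\delta,\;\; R_c\le\beta_1+2\delta,\;\; R_e\le\beta_1-\beta_2+2\delta .
\label{eq:multi}
\end{equation}
Also $R_e\le\frac1nH(M_c)+\delta\le R_c+2\delta$.

Let $Z_t:=(Y_1^{t-1},Y_{2,t+1}^n)$. Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $Z:=(Q,Z_Q)$, $X:=X_Q$, $Y_i:=Y_{i,Q}$, and
\begin{equation*}
U:=(K,Z),\qquad V:=(M,Z).
\end{equation*}
This pair is admissible, because $U$ is a function of $V$ and the channel is memoryless. For $T\in\{K,M\}$ the chain rule gives
\begin{multline*}
H(Y_1^t,Y_{2,t+1}^n|T)-H(Y_1^{t-1},Y_{2,t}^n|T)\\
=H(Y_{1,t}|T,Z_t)-H(Y_{2,t}|T,Z_t).
\end{multline*}
Summed over $t$, the left side telescopes to $H(Y_1^n|T)-H(Y_2^n|T)$. Therefore
\begin{equation*}
\Delta_T:=\tfrac1nH(Y_i^n|T)-H(Y_i|T,Z)
\end{equation*}
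is the same for $i=1$ and $i=2$. It is nonnegative, since $H(Y_{1,t}|T,Y_1^{t-1})\ge H(Y_{1,t}|T,Z_t)$. Together with $\frac1nH(Y_i^n)\le H(Y_i)$, this gives
\begin{equation*}
\alpha_i\le a_i-\Delta_K,\qquad\beta_i=b_i+\Delta_K-\Delta_M .
\end{equation*}
Thus $\alpha_i\le a_i$, $\alpha_i+\beta_1\le a_i+b_1$, and $\beta_1-\beta_2=b_1-b_2$. By \eqref{eq:multi}, the tuple satisfies \eqref{eq:region} up to $4\delta$. Since $\delta$ was arbitrary, Lemma~\ref{lem:closed} puts it in $\sR$.
\end{IEEEproof}

Lemmas \ref{lem:ach}--\ref{lem:conv} prove Theorem~\ref{thm:main}.

% =====================================================================
\section{Discussion}

The side information of bidirectional relaying and the secrecy constraint enter the proof in the same way. Each arranges a point-to-point codebook as an array, whose row is known in one case and must be hidden in the other. The only random coding estimate is the bound $\E[\Sigma\,|\,A^n,B^n]\le\Lambda+N$ and its consequence in Lemma~\ref{lem:array}. For a given admissible pair and given individual rates, changing $R_c$ or $R_e$ leaves the random codebooks as they are and only changes which bits are called $M_c$ and $L$. As in \cite{WB11}, the result concerns the broadcast phase alone, and it does not protect the bidirectional messages from an outside eavesdropper.

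\end{document}
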